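# The lower tail of the repetition-free longest common subsequence of random sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R$ be the length of a longest common subsequence without repeated symbols of two independent, uniformly random sequences of length $n$ over a $k$-ary alphabet. Fernandes and Kiwi bounded the lower tail of $R$ in three regimes. We determine how far their bounds can be improved for large $k$. Once $n/\sqrt k$ is large, the probability that $R$ falls short of its mean by a fixed fraction is $\exp(-\Theta(\min\{n,n^2/k\}))$. When $n$ is at least a large constant times $k\sqrt k$, the whole lower tail of $R$ is asymptotic to that of the number of symbols that the two sequences share.

Our main result locates the point at which this description breaks down. Let $\ln k\ll r\ll k$ and $n\sim\theta k\sqrt{r\ln(k/r)}$, and put $\theta^*=\sqrt{3/(32-8\sqrt2)}$. Almost every pair with $R\le r$ shares at most $r$ symbols if $\theta>\theta^*$, and almost none does if $\theta<\theta^*$. In the latter case we construct enough pairs to match the excess probability on the logarithmic scale.

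## 1 Introduction

One way to compare genomes with duplicated genes is to keep a single representative of each gene family, as in Sankoff's exemplar model [15]. This idea led Adi et al. [1] to the *repetition-free longest common subsequence* of two sequences $x$ and $y$, a longest common subsequence in which no symbol is used twice. We write $R=R(x,y)$ for its length. To judge whether an observed value of $R$ is unusual, one needs its distribution for unrelated sequences. We therefore let $x$ and $y$ be independent and uniform in $[k]^n$, where $[k]=\{1,\dots,k\}$.

This model was studied by Fernandes and Kiwi [4], who built on the analysis of ordinary common subsequences by Kiwi, Loebl and Matoušek [9]. For fixed $0<\xi<1$ and large $k$, they proved the following tail bounds.

- If $\sqrt k\ll n\ll k\sqrt k$, then $\mathbb P(R\le(1-\xi)2n/\sqrt k)\le 2\exp(-\xi^2n/(5\sqrt k))$.
- If $n=\frac12\rho k\sqrt k$, then $\mathbb P(R\le(1-\xi)(1-e^{-\rho})k)\le2\exp(-\xi^2(1-e^{-\rho})k/35)$.
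- If $n=(\frac12+\xi)k\sqrt k\ln k$, then $\mathbb P(R\ne k)\le 2k^{-\xi}$.

We know of no published improvement of these bounds. Ganesan [6] gave deviation bounds for a related model with independently coloured edges. For the longest increasing subsequence of a random permutation of $[m]$, the lower tail is exponentially small in $m$, with a rate found by Seppäläinen [16] and by Deuschel and Zeitouni [2]. Since $x$ and $y$ have about $n^2/k$ matching pairs of positions, this suggests an exponent of order $n^2/k$. Our first result shows that this is correct only as long as $n=O(k)$, and gives the right order in all three regimes.

**Theorem 1.** *For every $0<\xi<1$ there are $c,C>0$ such that, if $k\ge C$ and $n\ge C\sqrt k$, then*
$$e^{-4\min\{n,\,n^2/k\}}\le\mathbb P\big(R\le(1-\xi)\mathbb ER\big)\le e^{-c\min\{n,\,n^2/k\}}.$$

The exponent stops growing quadratically because the sequences may use nearly disjoint alphabets. Let $S$ be the number of *shared* symbols, those that occur in both $x$ and $y$. Clearly $R\le S$. For long enough sequences, this obstruction accounts for almost the entire tail.

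**Theorem 2.** *There is an absolute constant $C$ such that, if $k\ge C$, $1\le r<k$ and $n\ge Ck\big(\sqrt{r\ln(ek/r)}+\ln k\big)$, then*
$$\mathbb P(S\le r)\le\mathbb P(R\le r)\le\big(1+e^{-n/(30k)}\big)\mathbb P(S\le r).$$
*In particular, if $k\to\infty$ and $n\ge2Ck\sqrt k$, the following hold:*

- $\mathbb P(R\ne k)=(2+o(1))\,k(1-1/k)^n$.
- *For fixed $0<\alpha<1$, we have $-\frac1n\ln\mathbb P(R\le\alpha k)\to2\ln\frac2{1+\alpha}$.*

Thus, in the third regime above, the probability bounded by $2k^{-\xi}$ is asymptotically equal to $2k^{1-(1/2+\xi)\sqrt k}$.

Our main result shows that, for $\ln k\ll r\ll k$, the hypothesis on $n$ in Theorem 2 has the right order, logarithm included, and that the transition is sharp. Let
$$\theta^*=\sqrt{\frac{3}{8(4-\sqrt2)}}=0.3808\ldots$$

**Theorem 3.** *Fix $\theta>0$. Let $k\to\infty$, let $r=r(k)$ be an integer with $r/\ln k\to\infty$ and $r/k\to0$, and let $n=(\theta+o(1))k\sqrt{r\ln(k/r)}$. The following hold:*

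- *If $\theta>\theta^*$, then $\mathbb P(R\le r)=(1+o(1))\,\mathbb P(S\le r)$.*
- *If $\theta<\theta^*$, then*
$$\mathbb P(R\le r)=\mathbb P(S\le r)\exp\Big(\Big(\frac1{4\theta^2}-\frac1{4(\theta^*)^2}+o(1)\Big)\frac{nr}k\Big).$$

*Hence $\mathbb P(S\le r\mid R\le r)$ tends to $1$ in the first case and to $0$ in the second.*

The statement is in the spirit of the sharp threshold, due to Osthus, Prömel and Taraz [14], above which almost all triangle-free graphs are bipartite. Here the competing structure is as follows. The sequences have nearly disjoint alphabets, but a short prefix of each contains some stray symbols from the alphabet of the other. Placing the strays there prevents a common subsequence from using many strays of both kinds. In addition, about $(1-1/\sqrt2)r$ symbols are frequent in both sequences, and they disappear one by one at prescribed positions. A subsequence that collects many strays arrives too late for most of them.

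We do not treat $\theta=\theta^*$, and we do not determine the best constant $c$ in Theorem 1 outside the range of Theorem 2.

**Organization:** Section 2 recalls the tools we use and compares a fixed sequence with a random one. Section 3 introduces a weighted model in which the symbols are independent. Section 4 shows how frequent and rare symbols can be collected into a common subsequence. Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Section 6.

## 2 Background on increasing subsequences and concentration

A *match* is a pair of positions, one in each sequence, that carry the same symbol. We view matches as points of the plane. A *chain* is a set of matches that increases strictly in both coordinates and has *distinct symbols*. Thus $R$ is the length of a longest chain. We abbreviate longest increasing subsequence to LIS.

The next statement collects the known facts that we need.

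**Proposition 4.**

1. *[10, 17] The LIS of a uniform permutation of $[m]$ has length $(2+o(1))\sqrt m$ in probability. The same holds for a homogeneous Poisson process on a rectangle with $m$ points on average.*
2. *The LIS of a uniform permutation of $[m]$ has length at most $\epsilon\sqrt m$ with probability at most $(e\epsilon^2)^m$.*
3. *[5, 7] Let events $E_s$ be determined by subfamilies of a family of independent variables, each variable belonging to at most $m$ subfamilies. Then $\mathbb P(\bigcap_sE_s)\le\prod_s\mathbb P(E_s)^{1/m}$.*
4. *[3] If the $E_s$ are decreasing events in disjoint sets of the indicators $\mathbb I(x_i=a)$, then $\mathbb P(\bigcap_sE_s)\le\prod_s\mathbb P(E_s)$.*
5. *[12] If $Z$ is a function of $n$ independent variables and changing one of them changes $Z$ by at most $c$, then $\mathbb P(Z\le\mathbb EZ-t)\le\exp(-2t^2/(nc^2))$.*
6. *[13] Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le2Z$, then each of $\mathbb P(Z\ge\mathbb EZ+t)$ and $\mathbb P(Z\le\mathbb EZ-t)$ is at most $\exp(-t^2/(4\mathbb EZ+4t))$.*

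For Part 2, recall that a permutation whose LIS has length at most $\ell$ splits into $\ell$ decreasing sequences. It is determined by the assignment of positions and values to these, so there are at most $\ell^{2m}$ such permutations.

A *Poisson sequence* of rate $\tau$ on an interval is obtained by letting the symbols occur at the points of independent Poisson processes of rate $\tau$. Given its length, it is uniform. The following upper bound uses a replacement argument of the kind introduced by McDiarmid [11].

**Lemma 5.** *Let $z$ be a fixed sequence of length $M$, and let $y$ be a Poisson sequence of rate $\sigma$ on $[0,1]$. Then $R(z,y)$ is stochastically dominated by the LIS length of a homogeneous Poisson process on a rectangle with $M\sigma$ points on average.*

*Proof.* Attach to each position of $z$ the process of its symbol. For one symbol $a$ at a time, replace the identical processes attached to the occurrences of $a$ by independent copies.

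Fix $j$ and condition on the other symbols. Unless they already form a chain of length $j$, such a chain exists exactly when the process of some occurrence $i$ of $a$ meets a certain set $A_i$. The replacement changes the probability of this from $1-e^{-\sigma|\bigcup A_i|}$ to $1-e^{-\sigma\sum|A_i|}$, which is no smaller.

Once all processes are independent, give each point of the $i$th one an independent uniform first coordinate in $(i-1,i)$. This produces the required Poisson process, and chains remain increasing. ∎

The converse needs a very small failure probability. We reduce small blocks to random permutations, as in [9], and try many parallel routes, as Kesten [8] did in first-passage percolation.

**Lemma 6.** *For every $0<\epsilon<1$ there are $c,C>0$ with the following property. Let $\tau,m\ge1$. Let $z$ be a concatenation of at most $\tau$ repetition-free sequences, of total length $M\ge Cm^2\tau$, in which no symbol occurs more than $m$ times. Let $y$ be a Poisson sequence of rate $\tau$ on an interval of length $t\in[\epsilon,1]$. Then*
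$$\mathbb P\big(R(z,y)\le2(1-\epsilon)\sqrt{M\tau t}\big)\le e^{-cM\tau/m}.$$

*Proof.* Let $\zeta=\epsilon/8$. By Proposition 4(1), we can fix $Q$ so that a uniform permutation of binomial length, with mean at least $(1-2\zeta)Q$, has an LIS of length at least $2(1-2\zeta)\sqrt Q$ with probability at least $1-\zeta$. Put
$$q=\big\lceil\sqrt{QM/(\tau t)}\,\big\rceil,\qquad g=\lfloor(1-\zeta)M/q\rfloor.$$
By taking $C$ large, we make $q/m$ and $M/(q\tau)$ as large as we wish, and we ensure that $g\sqrt Q\ge(1-2\zeta)\sqrt{M\tau t}$.

Cut each repetition-free piece of $z$ into *groups* of $q$ consecutive positions, discarding remainders. There are at least $M/q-\tau\ge g$ groups, and we keep $g$ of them. Cut the interval into *slots* of length $Q/(q\tau)$. There are at least $\lfloor M/q\rfloor$ slots.

For each integer $1\le s\le\zeta g$, build a chain in $g$ steps. At step $i$, consider the unused symbols of group $i$ that occur in slot $i+s$. Their first occurrences there define a uniform permutation, and we append its LIS. Call the step *blocked* if more than $\zeta q$ symbols of the group were already used. An unblocked step *fails* if it appends fewer than $2(1-2\zeta)\sqrt Q$ matches. Since $(1-\zeta)q(1-e^{-Q/q})\ge(1-2\zeta)Q$, failure has conditional probability at most $\zeta$.

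Let $E_s$ be the event that this chain has length at most $2(1-\epsilon)\sqrt{M\tau t}$. On $E_s$, at most $2m\sqrt{M\tau t}/(\zeta q)\le\zeta g$ steps are blocked. More than $2\zeta g$ steps must then fail, because
$$(1-3\zeta)g\cdot2(1-2\zeta)\sqrt Q\ge2(1-7\zeta)\sqrt{M\tau t}.$$
By Chernoff's bound, $\mathbb P(E_s)\le e^{-\zeta g/3}$.

The process of a given symbol in a given slot is relevant to at most $m$ of the events $E_s$. By Proposition 4(3), they all occur with probability at most $\exp(-\lfloor\zeta g\rfloor\zeta g/(3m))$. Since $g^2\ge\epsilon M\tau/(4Q)$, the lemma follows. ∎

## 3 A weighted model for pairs of sequences

We begin with the distribution of $S$. Fix $1\le r<k$ and set
$$\tau=\frac{2n}{k+r},\qquad \Pi=\binom kr2^{k-r}\Big(\frac{k+r}{2k}\Big)^{2n}.$$
Note that $n/k\le\tau\le2n/k$. If $k\ge4$ and $n\ge2k\ln k$, then
$$\frac{e^{-\tau/k}}{2(k+1)}\,\Pi\le\mathbb P(S\le r)\le\Pi.\tag{1}$$
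For the upper bound, choose $r$ symbols that include the shared ones, and assign every other symbol to $x$ or to $y$. The sizes of the two resulting alphabets add up to $k+r$.

For the lower bound, use only the balanced assignments, of which there are at least $2^{k-r}/(k+1)$. The product of the two sizes is then at least $((k+r)^2-1)/4$. With conditional probability at least $1-2ke^{-n/k}\ge1/2$, both sequences use their whole alphabets, and these events are disjoint.

Now let $x$ and $y$ be independent Poisson sequences of rate $\tau$ on $[0,1]$. The *weight* of an event concerning $j$ specified symbols is $e^{j\tau}$ times its probability, so weights multiply over disjoint sets of symbols. We write $W$ for the weight on all $k$ symbols, and put
$$W_0=\binom kr2^{k-r}e^{r\tau}.$$
The next lemma turns weights into probabilities for sequences of length $n$.

**Lemma 7.** *If $k\ge4$ and $n\ge2k\ln k$, then every property $E$ of pairs of sequences satisfies*
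$$\frac{\mathbb P(E)}{\mathbb P(S\le r)}\le30k^2\tau e^{\tau/k}\,\frac{W(E)}{W_0}.$$

*Proof.* Restricting to the case where both lengths equal $n$, and using $n!\le e\sqrt n(n/e)^n$, we get
$$W(E)\ge e^{-k\tau}\frac{(k\tau)^{2n}}{n!^2}\,\mathbb P(E)\ge\frac{W_0}{e^2n\,\Pi}\,\mathbb P(E).$$
Apply (1) and $n\le k\tau$. ∎

We next discretize. Let $\beta\le1/100$ and $\gamma\le10^{-4}\beta^2$ be positive constants. Whenever we work with weights, we assume that
$$k\ge C_0,\qquad\tau\ge C_0(\sqrt r+\ln k),\tag{2}$$
where $C_0$ is sufficiently large in terms of all other constants.

Cut $[0,1]$ into $B$ equal *cells*, where $B$ is a multiple of $10$ and $\gamma\tau/2\le B\le\gamma\tau$. The *pattern* of a symbol $a$ is the pair $(X_a,Y_a)$ of the sets of cells in which it occurs in $x$ and in $y$. A pattern $(X,Y)$ has weight
$$e^{-\tau}(e^{\tau/B}-1)^{|X|+|Y|}\le\exp\Big(\tau\Big(\frac{|X|+|Y|}B-1\Big)\Big).\tag{3}$$
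There are at most $k4^B\le e^{3\gamma\tau}$ ways to choose a symbol and its pattern.

A symbol is *$x$-light* if $|X_a|\le\beta B$, *$y$-light* if $|Y_a|\le\beta B$, and *heavy* otherwise. We bound weights by summing over the ways of giving each symbol one of these three labels that it satisfies. A symbol that is light on both sides is then counted twice, which is harmless. From now on, "$x$-light" refers to the label.

For an $x$-light symbol, a value $X$ of $X_a$ has weight $(e^{\tau/B}-1)^{|X|}$, and its occurrences in $y$ remain an unconditioned Poisson process. Its total weight is at most $2^Be^{\beta\tau}\le e^{2\beta\tau}$.

## 4 Collecting symbols into chains

We first treat heavy symbols. A *box* $(i,j)$ is a product of two cells, and $a$ is *present* in it if $i\in X_a$ and $j\in Y_a$. A *run* is a set of boxes $(i,j),(i+1,j+1),\dots,(i+l,j+l)$. A *track* is a run, or a union of two runs of which the second lies above and to the right of the first. There are at most $2B^6$ tracks.

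A heavy symbol is *rich* on a track $T$ if it is present in at least $\gamma B$ boxes of $T$. Let $h_T$ be the number of such symbols, and let $R_T$ be the length of a longest chain that they form inside $T$. Define the *deficit*
$$\Delta=\max_T\,(h_T-R_T)\ge0.$$
If $R\le r$, then $h_T\le r+\Delta$ for every track. The next lemma says that a unit of deficit costs much more than the total weight $e^\tau$ of a symbol.

**Lemma 8.** *Given the heavy symbols and their patterns, the probability that $\Delta=j$ and that these symbols form no chain longer than $r$ is at most $e^{-5\tau j}$.*

*Proof.* We may assume $j\ge1$. It suffices to show that $\mathbb P(R_T=h_T-j)\le e^{-6\tau j}$ for each track $T$ with $0\le h_T-j\le r$.

We visit $b=\lfloor\gamma B/2\rfloor$ boxes of $T$ in an adaptive order. Suppose that $v$ rich symbols are still uncollected. Each is present in at least $\gamma B/2$ unvisited boxes, so some unvisited box contains at least $\gamma v/2$ of them. Visit such a box. Distinct boxes of $T$ use distinct cells in each sequence, so the first occurrences of these symbols define a uniform permutation, independently of the past. Collect its LIS. The collected matches always form a chain.

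Call the step *bad* if $v\ge j$ and it collects at most $\epsilon\sqrt{\gamma v/2}$ symbols, where $\epsilon=\epsilon(\gamma)$ is small. By Proposition 4(2), this has conditional probability at most $(e\epsilon^2)^{\gamma j/2}$.

If $R_T=h_T-j$, then $v\ge j$ throughout, and $\sqrt v$ decreases in total by at most $\sqrt{h_T}-\sqrt j\le\sqrt r$. Each step that is not bad decreases it by at least $\epsilon\sqrt{\gamma/8}$. By (2), at least $b/2$ steps are bad. This has probability at most $2^b(e\epsilon^2)^{\gamma jb/4}$. Since $b\ge\gamma^2\tau/5$, a small enough $\epsilon$ makes it at most $e^{-6\tau j}$. ∎

We turn to a fixed set of $x$-light symbols. Given an integer $m\ge1$, we *mark* the first occurrence of each such symbol $a$ in each of the first $\min\{|X_a|,m\}$ cells of $X_a$. Any subset of the marks spells a concatenation of at most $\tau$ repetition-free sequences, with no symbol occurring more than $m$ times, as Lemma 6 requires.

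Let $M$ be the number of marks. For $\lambda\ge0$, let $Z(\lambda)$ be the integral of $e^{-\lambda M}$ with respect to the weight of these symbols. One symbol contributes a factor of at most $(1+e^{\tau/B-\lambda})^B+e^{2\beta\tau-\lambda m}$. Therefore
$$Z(\lambda)\le\exp\big(k\tau e^{2/\gamma-\lambda}+ke^{2\beta\tau-\lambda m}\big).\tag{4}$$

Call $[0,\frac12]^2$ and $[\frac12,1]^2$ the *diagonal quadrants*. Light symbols carry little weight unless they form a long chain in one of them.

**Lemma 9.** *There are absolute constants $\beta_0>0$ and $C_1\ge1$ with the following property. Let $\beta\le\beta_0$, and suppose that $d=0$, or that $1\le d\le r$ and $\tau^2\ge C_1d\ln(ek/d)$. For any set of symbols, the event that all are $x$-light and that they form no chain longer than $d$ in either diagonal quadrant has weight at most $2e^{\tau d/100}$.*

*Proof.* If $d=0$, a symbol that occurs in $x$ must avoid the corresponding half of $y$. This has weight at most $e^{2\beta\tau-\tau/2}\le e^{-0.4\tau}$. The total is at most $(1+e^{-0.4\tau})^k\le2$.

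Let $d\ge1$ and $m=\lceil d/\tau\rceil$. Condition on the occurrences in $x$, and choose a half of $[0,1]$ with $M'\ge M/2$ marks. We claim that there are absolute constants $c_2>0$ and $C_2\ge200$ such that, if $M\ge C_2md$, the corresponding quadrant has no chain longer than $d$ with probability at most $e^{-c_2M\tau/m}$.

If $d>\tau$, then $M'\ge C_2m^2\tau/4$ and $M'\tau/2\ge d^2$. The claim follows from Lemma 6 with $\epsilon=t=1/2$.

If $d\le\tau$, the marks have distinct symbols. Form $2d$ groups of consecutive marks, each of size at least $M'/(4d)$, and cut the half of $y$ into $4d$ equal slots. Each pair of a group and a slot has no match with probability at most $\exp(-M'\tau/(32d^2))$, independently of the others. If there is no chain longer than $d$, then for each $0\le s<2d$ at least $d$ of the $2d$ pairs $(i,i+s)$ have no match. As $M'\ge100d$, this has probability at most $2^{4d^2}e^{-M'\tau/16}\le e^{-M'\tau/32}$. The claim is proved.

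Put $\eta=\min\{c_2,1/(200C_2)\}$ and $\lambda=\eta\tau/m$. For every $M$, the conditional probability of our event is at most $e^{-\lambda(M-C_2md)}$. Its weight is thus at most $e^{\tau d/200}Z(\lambda)$.

Take $\beta_0=\eta/3$ and $C_1=4/\eta$. Since $\lambda\ge\eta\min\{\tau,\tau^2/(2d)\}$, the hypothesis and (2) give both $\lambda/2\ge\ln(k/d)$ and $\lambda/2\ge2/\gamma+\ln200$. By (4),
$$Z(\lambda)\le\exp\big(\tau d/200+ke^{-\eta\tau/3}\big)\le2e^{\tau d/200}.\qquad∎$$

## 5 Tail bounds

Call a symbol *full* if $|X_a\cap Y_a|\ge0.8B$. Let $h$ be the number of full symbols, and set
$$d=r+\Delta-h.$$
A full symbol is rich on every track that contains $0.3B$ boxes of the main diagonal. Hence, if $R\le r$, then $d\ge0$, and at most $d$ other symbols are rich on such a track.

The following estimate contains Theorem 2. The parameter $D$ is included for use in Section 6.

**Proposition 10.** *Let $\beta\le\beta_0$, $1\le D\le r$ and $\tau^2\ge C_1D\ln(ek/D)$. Then*
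$$W\big(R\le r<S,\ \min\{d,r\}\le D\big)\le W_0e^{-\tau/20}.$$

*Proof.* Fix the values of $d$ and $\Delta$, and hence that of $h$. The full symbols contribute at most $\binom khe^{\tau h}$. We divide the other heavy symbols into three types and use (3).

*(a) Symbols rich on the main diagonal.* There are at most $d$ of them, and each has $|X_a|+|Y_a|\le1.8B$. Summing over their identities and patterns gives at most $e^{0.81\tau d}$.

*(b) Other symbols with $|X_a|+|Y_a|\ge0.9B$.* For such a symbol, one of the intervals $[0,0.7]$ and $[0.3,1]$ contains at least $\beta B/2$ cells of both $X_a$ and $Y_a$. Otherwise, either one of these sets would have fewer than $\beta B$ cells, or both would have fewer than $(0.3+\beta/2)B$.

The symbol is therefore present in at least $\beta^2B^2/4$ boxes of $[0,0.7]^2$ or of $[0.3,1]^2$. That square splits into fewer than $2B$ maximal runs. The runs on which the symbol is not rich account for at most $2\gamma B^2$ of these boxes, so it is rich on at least $\beta^2B/8$ runs.

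Each run forms a track together with the $0.3B$ diagonal boxes outside its square, so at most $d$ symbols of type (b) are rich on it. By double counting, there are at most $32d/\beta^2$ symbols of type (b). Each has $|X_a|+|Y_a|\le(1+\gamma)B$. They contribute at most $\exp(5\gamma\tau\cdot32d/\beta^2)\le e^{0.02\tau d}$.

*(c) The remaining heavy symbols.* For one symbol, these patterns have total weight at most $4^Be^{-0.1\tau}\le e^{-0.09\tau}$. They contribute at most $(1+e^{-0.09\tau})^k\le2$.

The light symbols can be labelled in at most $2^{k-h}$ ways. Each diagonal quadrant contains a chain of at least $h-\Delta=r-d$ heavy symbols, so the light symbols form no chain longer than $\min\{d,r\}$ in the other one. By Lemma 9, applied to both kinds, they contribute at most $4e^{0.02\tau d}$.

Finally, Lemma 8 supplies a factor $e^{-5\tau\Delta}$. We have $h-r=\Delta-d$ and
$$\binom kh2^{k-h}\le\binom kr2^{k-r}(2k)^{d+\Delta}.$$
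The product of all these factors is therefore at most $8W_0e^{-0.1\tau(d+\Delta)}$. Its sum over $(d,\Delta)\ne(0,0)$ is at most $20W_0e^{-0.1\tau}$.

If $d=\Delta=0$, then $h=r$, and $S>r$ forces another symbol to be shared. Any such symbol is of type (c), or is light and has no match in a diagonal quadrant. These possibilities have weight at most $e^{-0.09\tau}+2e^{-0.4\tau}\le2e^{-0.09\tau}$, whereas being unshared has weight at most $2$. This case contributes at most $W_0\big((1+e^{-0.09\tau})^k-1\big)\le W_0e^{-0.08\tau}$. ∎

*Proof of Theorem 2.* Take $\beta=\beta_0$, $\gamma=10^{-4}\beta^2$ and $D=r$. For large $C$, both (2) and the hypothesis of Proposition 10 hold. Lemma 7 gives
$$\frac{\mathbb P(R\le r<S)}{\mathbb P(S\le r)}\le30k^2\tau e^{\tau/k-\tau/20}\le e^{-n/(30k)}.$$
If $n\ge2Ck\sqrt k$, this applies to every $1\le r<k$. The event $S<k$ is a union of $2k$ events of probability $(1-1/k)^n$, whose pairwise intersections have probability at most $(1-1/k)^{2n}$. This yields the first item. The second follows from (1). ∎

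For Theorem 1 we return to sequences of length $n$. The proof does not require the value of $\mathbb ER$. We find a narrow region that almost attains it, and show that many translates of this region give nearly independent chances to do so.

*Proof of Theorem 1.* For the lower bound, it suffices to consider the event $S=0$. If $n\le k/2$, its probability is at least $(1-n/k)^n\ge e^{-2n^2/k}$. If $n>k/2$, splitting the alphabet evenly gives at least $(2/9)^n\ge e^{-4\min\{n,n^2/k\}}$.

For the upper bound, let $C^*$ be twice the constant of Theorem 2. If $n\ge C^*k\sqrt k$, that theorem and (1) give
$$\mathbb P(R\le(1-\xi)k)\le2\cdot3^k(1-\xi/2)^{2n}\le e^{-\xi n/2},$$
which suffices since $\mathbb ER\le k$. So assume that $L=n/\sqrt k\le C^*k$.

We need two rough estimates. First, an $s\times t$ rectangle has $\sigma^2=st/k$ matches on average, and it contains a chain of length $j$ with probability at most $(e\sigma/j)^{2j}$. Its longest chain thus has mean at most $7\sigma$. In particular, $\mathbb ER\le7L$.

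Second, $\mathbb ER\ge c_0L$ for an absolute constant $c_0>0$. Indeed, go through corresponding blocks of length $\lfloor\sqrt k\rfloor$, taking a match with a new symbol whenever there is one. Until $k/2$ symbols are used, the number of such matches in the next pair of blocks has mean at least $1/4$ and second moment at most $4$. It is therefore positive with probability at least $1/64$.

Put $\epsilon=\xi c_0/6$. For $\Gamma\subseteq[n]^2$, let $R_\Gamma$ be the length of a longest chain in $\Gamma$. Proposition 4(6) applies to $R_\Gamma$, also when $y$ is fixed.

Divide $[n]^2$ into a $b\times b$ grid with mesh $\lceil A_1\sqrt k\rceil$, where $b\le2L/A_1$. Every chain lies in one of at most $4^b$ monotone staircases of $2b-1$ grid squares. By Proposition 4(6) and a union bound over staircases,
$$\mathbb E\max_\Gamma\,(R_\Gamma-\mathbb ER_\Gamma)=O(\sqrt{bL}+b).$$
So, if the constant $A_1$ is large, some staircase has $\mathbb ER_\Gamma\ge\mathbb ER-\epsilon L$.

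Remove from it every grid row or column that contains more than $A_2$ of its squares. There are at most $4b/A_2$ of these. By the rectangle estimate and Cauchy–Schwarz, the mean drops by $O(L/\sqrt{A_2})$. For a large constant $A_2$, we obtain a set $\Gamma$ with $\mathbb ER_\Gamma\ge\mathbb ER-2\epsilon L$. Each of its horizontal and vertical sections lies in an interval of $w=A_2\lceil A_1\sqrt k\rceil$ integers.

Let $\eta=\epsilon/(4A_1A_2)$, $\ell=\eta\min\{n,k\}$ and $J=\lfloor\ell/w\rfloor$. For $0\le s<J$, let $\Gamma_s=(\Gamma+(0,sw))\cap[n]^2$. At most $\ell w$ pairs are lost, so $\mathbb ER_{\Gamma_s}\ge\mathbb ER-3\epsilon L$.

Write $F_s(y)=\mathbb E(R_{\Gamma_s}\mid y)$. Erasing one symbol of $y$, leaving a blank, lowers $F_s$ by at most $w/k$. Hence changing one symbol changes $F_s$ by at most $w/k$. By Proposition 4(5), with probability $1-Je^{-\Omega(n)}$ we have $F_s(y)\ge\mathbb ER-4\epsilon L$ for all $s$.

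Obtain $y'$ by erasing every symbol of $y$ that equals an earlier one at distance at most $\ell$. By Chernoff's bound, at most $2\eta n$ symbols are erased, except with probability $e^{-\eta n/3}$. Fix a $y$ with both properties. Then $F_s(y')\ge\mathbb ER-5\epsilon L$, and Proposition 4(6) shows that each event
$$E_s=\{R_{\Gamma_s}(x,y')\le\mathbb ER-6\epsilon L\}$$
has probability $e^{-\Omega(L)}$.

The event $E_s$ is decreasing in the indicators $\mathbb I(x_i=y'_j)$ with $(i,j)\in\Gamma_s$. These sets of indicators are disjoint for distinct $s$. Indeed, for fixed $i$ the relevant positions $j$ are distinct and within distance $\ell$ of one another, so their unerased symbols are distinct. By Proposition 4(4), all the $E_s$ occur with probability $e^{-\Omega(LJ)}$. They all occur if $R\le(1-\xi)\mathbb ER$, and $LJ=\Omega(\min\{n,n^2/k\})$. ∎

## 6 The sharp threshold

Throughout this section the hypotheses of Theorem 3 hold, and implied constants depend only on $\theta$. Put
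$$\Lambda=\ln\frac kr,\qquad\kappa=\frac1{8\theta^2},\qquad\kappa^*=\frac1{8(\theta^*)^2}=\frac{4-\sqrt2}3.$$
Then $\tau\sim2n/k$ and $r\Lambda\sim2\kappa\tau^2$. The ratios $\tau/\sqrt r$, $\tau/\ln k$ and $r/\tau$ all tend to infinity. In particular, (2) holds for large $k$ whatever the constants are, and $W_0=2^ke^{(1+o(1))\tau r}$.

We start with the construction outlined in the introduction.

**Lemma 11.** $\mathbb P(R\le r)\ge\mathbb P(S\le r)\exp\big((\kappa-\kappa^*-o(1))\tau r\big)$.

*Proof.* Fix a small $\delta>0$ with $1/\delta$ an integer, and let
$$H=\lfloor(1-1/\sqrt2)r\rfloor,\qquad k'=\lfloor(k-H)/2\rfloor,\qquad M=\big\lfloor(1-5\sqrt\delta)^2r^2/(4\tau)\big\rfloor.$$
Call the symbols $1,\dots,H$ *special*. Special symbol $j$ is *allowed* at position $i$ if $\delta n<i\le(1-j/r)^2n$. Choose disjoint sets $U$ and $V$, each of $k'$ other symbols.

To build $x$, choose $M$ of the first $\lfloor\delta n\rfloor$ positions and fill them with symbols of $V$. These are its *strays*. Fill every other position with a symbol of $U$ or an allowed special symbol. Build $y$ in the same way, with $U$ and $V$ exchanged. We show that a uniformly chosen pair of this form has $R\le r$ with probability $1-o(1)$.

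Let $t\in\{\delta,2\delta,\dots,1\}$. Given their positions, the symbols of $V$ among the first $tn$ positions of $y$ are independent and uniform. With probability $1-o(1)$, they can be coupled as a prefix of a Poisson sequence over $V$ of rate $(tn+n^{2/3})/k'\sim t\tau$. By Lemma 5 and Proposition 4(1), with probability $1-o(1)$ they form no chain longer than $(1-4\sqrt\delta)r\sqrt t$ with the strays of $x$. Assume that this holds for all these $t$, and also with $x$ and $y$ exchanged.

Every match either involves a stray or has a special symbol. In a chain, the former precede the latter. A chain without strays has length at most $H$. Otherwise, by symmetry, let its last stray match pair a stray of $x$ with position $t'n$ of $y$, and put $t=\max\{t',1/2\}$. The chain then contains:

- at most $(1-4\sqrt\delta)r\sqrt{t+\delta}$ strays of $x$;
- at most $r\sqrt\delta$ strays of $y$, since these are matched within the first $\delta n$ positions of $x$;
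- at most $(1-\sqrt t)r$ special symbols, since these must be allowed after position $t'n$.

The total is at most $r(1-4\sqrt{\delta t}+2\sqrt\delta)\le r$, as required.

With probability $1-o(1)$, all of $U$ occurs in the second half of $x$ and all of $V$ in the second half of $y$. The pair then determines $(U,V)$. There are at least $2^{k-H}/(k+1)$ choices of $(U,V)$. If $H_i$ is the number of special symbols allowed at position $i$, it follows that
$$\mathbb P(R\le r)\ge\frac{2^{k-H}}{2(k+1)}\binom{\lfloor\delta n\rfloor}M^2\prod_{i=1}^n\Big(\frac{k'+H_i}k\Big)^2.$$

For large $k$ we have $\lfloor\delta n\rfloor/M\ge k/r$. The squared binomial coefficient is thus at least $e^{2M\Lambda}=\exp((\kappa-O(\sqrt\delta))\tau r)$. Also, $\ln((k'+H_i)/k)=-\ln2+(2H_i-H)/k+o(r/k)$, so the product equals
$$4^{-n}\exp\Big(\tau r\Big(\int_{1/\sqrt2}^1(2z^2-1)\,dz+O(\delta)\Big)\Big)=4^{-n}\exp\big((1-\kappa^*+O(\delta))\tau r\big).$$
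By (1), $\mathbb P(S\le r)\le2^k4^{-n}e^{(1+o(1))\tau r}$. Divide, and let $\delta\to0$. ∎

The next lemma shows that no other arrangement does better. Its proof bounds how much weight the heavy symbols must lose when there are many marks, wherever the marks lie. For $0\le\delta\le1$, define
$$\psi(\delta)=\max_{0\le w\le1}\big(\kappa w-\max\{\kappa^*w,\ \delta/5\}\big).$$

**Lemma 12.** *For every sufficiently small $\epsilon>0$, one can choose $\beta\le\beta_0$, $\gamma$ and $B$ so that, for large $k$ and all $0\le\delta\le1$,*
$$W(R\le r,\ d\ge\delta r)\le W_0\exp\big((\psi(\delta)+O(\epsilon))\tau r\big).$$

*Proof.* Let $\mu\le\epsilon^2/2$ be sufficiently small in terms of $\epsilon$ and $\theta$, and use marks with $m=\lceil\mu r/\tau\rceil$. Take $\beta=\min\{\beta_0,\kappa\mu/2\}$, an even integer $N\ge(\epsilon\beta)^{-2}$, and $\gamma=10^{-4}\epsilon\beta^2/N$. Let $B$ be a multiple of $10N$, and cut $[0,1]$ into $N$ equal *windows*.

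*Light symbols.* Let the $x$-light symbols have $M$ marks, of which $M(I)$ lie in the interval $I$, and put $u=2\sqrt{M\tau}/r$. Consider pairs of possibly empty rectangles $I_1\times J_1$ and $I_2\times J_2$ whose sides are unions of windows, the second lying above and to the right of the first. Call the $x$-light symbols *regular* if, in the union of every such pair, they form a chain of length at least
$$2\sqrt{M(I_1)\tau|J_1|}+2\sqrt{M(I_2)\tau|J_2|}-3\epsilon(1+u)r.$$

Condition on their occurrences in $x$. Any given $M'$ marks and any interval of $y$ of length $t$ yield a chain of length at least $2\sqrt{M'\tau t}-\epsilon(1+u)r$, except with probability
$$\exp\Big(-c(\epsilon)\Big(M+\frac{r^2}{4\tau}\Big)\frac\tau m\Big).\tag{5}$$
Indeed, there is nothing to prove unless $t\ge\epsilon^2$ and $M'\ge\epsilon^2(M+r^2/(4\tau))$. In that case Lemma 6 applies with $\epsilon^2$ in place of $\epsilon$, since $m^2\tau\sim\mu^2r^2/\tau$.

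Apply (5) in the first rectangle, keeping a chain of length at most $ur$, and delete all marks of the symbols used. This lowers $2\sqrt{M(I_2)\tau|J_2|}$ by at most $2\sqrt{mur\tau}\le\epsilon(1+u)r$. Then apply (5) to the remaining marks in the second rectangle, whose interval in $y$ is disjoint from the first.

Let $\lambda=(1+\epsilon)\Lambda$. We have $\tau/m\sim\Lambda/(2\kappa\mu)$ and $r^2/m\sim\tau r/\mu$, and the number of pairs of rectangles is a constant. So, for small $\mu$, the conditional probability of irregularity is at most $\exp(-\lambda M-(\kappa+2)\tau r)$. Moreover $\lambda m\ge3\beta\tau$ and $ke^{-\lambda}=o(r)$, so (4) gives $Z(\lambda)\le e^{o(\tau r)}$. We conclude the following.

- The irregular configurations have weight at most $e^{-(\kappa+2-o(1))\tau r}$.
- Regularity and $R\le r$ imply $u\le1+O(\epsilon)$. For each such value of $u$, the weight is at most $e^{\lambda M}Z(\lambda)\le\exp((\kappa u/2+O(\epsilon))\tau r)$.

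The same holds for the $y$-light symbols, whose parameter we denote by $v$.

*Heavy symbols.* Assume $R\le r$, and let $H$ now be the number of heavy symbols. Each is present in at least $\beta^2B^2$ boxes, and hence is rich on at least $\beta^2B/2$ of the $2B-1$ maximal runs. Thus $H\le4(r+\Delta)/\beta^2$. Given $\Delta$, there are therefore at most $e^{\epsilon\tau(r+\Delta)}$ choices of heavy symbols and patterns. By (3), each choice has weight at most $e^{\tau\Phi}$, where
$$\Phi=\sum_{a\text{ heavy}}\Big(\frac{|X_a|+|Y_a|}B-1\Big).$$
As in Proposition 10, the main diagonal gives
$$\Phi\le h+0.8d+\gamma H\le(1+\epsilon)(r+\Delta)-d/5.\tag{6}$$
We claim that, if both kinds of light symbols are regular, then also
$$\Phi\le(1+O(\epsilon))(r+\Delta)-\kappa^*\,\frac{u+v}2\,r.\tag{7}$$

Let $p_i$ be the sum, over heavy $a$, of the fraction of the cells of window $i$ that belong to $X_a$. Define $q_j$ likewise with $Y_a$. Then
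$$\Phi=\frac1N\sum_ip_i+\frac1N\sum_jq_j-H.$$
Consider the diagonal run of the square formed by windows $i$ and $j$. On average over its boxes, at least $p_i+q_j-H$ heavy symbols are present. So at least $p_i+q_j-H-\gamma NH$ symbols are rich on this run, and all but at most $\Delta$ of them form a chain in the square.

Call a window *crowded* if it contains more than $\epsilon M$ marks of $x$-light symbols. At most $1/\epsilon$ windows are crowded. Among the others, let $i^*$ maximize $p_i$. Let $\alpha_-$ and $\alpha_+$ be the fractions of the marks that lie before and after window $i^*$, so that $\alpha_-+\alpha_+\ge1-\epsilon$. If $M=0$, take both to be $1/2$.

By regularity, the heavy chain in the square $(i^*,j)$ can be extended on both sides by $x$-light symbols. Since $R\le r$, for every $j$ we get
$$p_{i^*}+q_j-H\le(1+O(\epsilon))(r+\Delta)-ur\Big(\sqrt{\alpha_-\tfrac{j-1}N}+\sqrt{\alpha_+\tfrac{N-j}N}\Big).$$
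If $\alpha_-\ge\alpha_+$, let $E$ be the upper half of $[N]$. We have $\int_{1/2}^1\sqrt t\,dt=\kappa^*/2$ and $\int_{1/2}^1\sqrt{1-t}\,dt=\sqrt2/6\ge\kappa^*/4$. Hence
$$\int_{1/2}^1\big(\sqrt{\alpha_-t}+\sqrt{\alpha_+(1-t)}\big)\,dt\ge\frac{\kappa^*}2\Big(\sqrt{\alpha_-}+\frac{\sqrt{\alpha_+}}2\Big)\ge\frac{\kappa^*}2\sqrt{\alpha_-+\alpha_+}.$$
If $\alpha_-<\alpha_+$, let $E$ be the lower half and argue symmetrically. In both cases,
$$\frac1N\sum_{j\in E}(p_{i^*}+q_j-H)\le\Big(\frac12+O(\epsilon)\Big)(r+\Delta)-\frac{\kappa^*}2ur.$$
Exchanging $x$ and $y$, we find a window $j^*$ and a half $E'$ of $[N]$ with
$$\frac1N\sum_{i\in E'}(p_i+q_{j^*}-H)\le\Big(\frac12+O(\epsilon)\Big)(r+\Delta)-\frac{\kappa^*}2vr.$$
By the choice of $i^*$, we have $\frac1N\sum_{i\notin E'}p_i\le\frac12p_{i^*}+H/(\epsilon N)$, and similarly for $q$. The two left-hand sides therefore add up to at least $\Phi-2H/(\epsilon N)\ge\Phi-8\epsilon(r+\Delta)$. This proves (7).

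*Summation.* Fix $\Delta$, $d\ge\delta r$, $u$ and $v$, and put $w=\min\{1,(u+v)/2\}$. There are at most $2^k$ labellings of the light symbols. By (6), (7) and Lemma 8, the regular configurations with these parameters have weight at most
$$2^k\exp\Big(\big(1+\kappa w-\max\{\kappa^*w,\delta/5\}+O(\epsilon)\big)\tau r-\tau\Delta\Big).$$
Each of $u$ and $v$ takes $O(r^2)$ values, and $d\le r+\Delta$. Summing over the parameters thus costs a factor $e^{o(\tau r)}$.

If either kind of light symbols is irregular, then (6) and Lemma 8 bound the total weight by $2^k\exp((1+\kappa/2-(\kappa+2)+O(\epsilon))\tau r)\le2^k$. This is negligible, since $\psi(\delta)\ge-1/5$. ∎

*Proof of Theorem 3.* The factor $30k^2\tau e^{\tau/k}$ in Lemma 7 is $e^{o(\tau)}$.

If $\theta<\theta^*$, then $\kappa>\kappa^*$ and $\psi(0)=\kappa-\kappa^*$. Combining Lemmas 7, 11 and 12, and letting $\epsilon\to0$, we obtain
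$$\ln\frac{\mathbb P(R\le r)}{\mathbb P(S\le r)}=(\kappa-\kappa^*+o(1))\tau r,$$
which is the stated formula.

If $\theta>\theta^*$, then $\kappa<\kappa^*<1$. Let $\delta=1/(4C_1)$ and $D=\lfloor\delta r\rfloor$. A maximum is at least any convex combination of its terms, so
$$\max\{\kappa^*w,\delta/5\}\ge\kappa w+(1-\kappa/\kappa^*)\,\delta/5.$$
Thus $\psi(\delta)<0$. For a small enough $\epsilon$, Lemma 12 gives $W(R\le r,\ d\ge\delta r)\le W_0e^{-\Omega(\tau r)}$.

On the other hand, $C_1D\ln(ek/D)\sim2\kappa\delta C_1\tau^2<\tau^2/2$. Proposition 10 therefore applies with the same $\beta$, $\gamma$ and $B$, and gives $W(R\le r<S,\ d\le D)\le W_0e^{-\tau/20}$. Adding the two bounds and applying Lemma 7, we conclude that $\mathbb P(R\le r<S)=o(\mathbb P(S\le r))$. ∎

## References

[1] S. S. Adi, M. D. V. Braga, C. G. Fernandes, C. E. Ferreira, F. V. Martinez, M.-F. Sagot, M. A. Stefanes, C. Tjandraatmadja, and Y. Wakabayashi. Repetition-free longest common subsequence. *Discrete Appl. Math.*, 158:1315–1324, 2010.

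[2] J.-D. Deuschel and O. Zeitouni. On increasing subsequences of i.i.d. samples. *Combin. Probab. Comput.*, 8:247–263, 1999.

[3] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms*, 13:99–124, 1998.

[4] C. G. Fernandes and M. Kiwi. Repetition-free longest common subsequence of random sequences. *Discrete Appl. Math.*, 210:75–87, 2016. arXiv:1305.4883.

[5] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20:1893–1901, 1992.

[6] G. Ganesan. Coloured and dependent planar matchings of random bipartite graphs. arXiv:2301.04798, 2023.

[7] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures Algorithms*, 47:99–108, 2015.

[8] H. Kesten. Aspects of first passage percolation. In *École d'Été de Probabilités de Saint-Flour XIV*, Lecture Notes in Math. 1180, pages 125–264. Springer, 1986.

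[9] M. Kiwi, M. Loebl, and J. Matoušek. Expected length of the longest common subsequence for large alphabets. *Adv. Math.*, 197:480–498, 2005.

[10] B. F. Logan and L. A. Shepp. A variational problem for random Young tableaux. *Adv. Math.*, 26:206–222, 1977.

[11] C. McDiarmid. Clutter percolation and random graphs. *Math. Programming Stud.*, 13:17–25, 1980.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[13] C. McDiarmid and B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures Algorithms*, 29:549–557, 2006.

[14] D. Osthus, H. J. Prömel, and A. Taraz. For which densities are random triangle-free graphs almost surely bipartite? *Combinatorica*, 23:105–150, 2003.

[15] D. Sankoff. Genome rearrangement with gene families. *Bioinformatics*, 15:909–917, 1999.

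[16] T. Seppäläinen. Large deviations for increasing sequences on the plane. *Probab. Theory Related Fields*, 112:221–244, 1998.

[17] A. M. Vershik and S. V. Kerov. Asymptotics of the Plancherel measure of the symmetric group and the limiting shape of Young tableaux. *Soviet Math. Dokl.*, 18:527–531, 1977.
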